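\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathbf{e}}

\title{Uniqueness of Dual Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual volume sampling selects $k$ columns of an $n\times m$ matrix with probability proportional to the determinant of their information matrix $M$. Li, Jegelka and Sra proved that this distribution is Strongly Rayleigh and therefore has a fast-mixing Markov chain. We determine how far these results extend when $\det M$ is replaced by an arbitrary continuous weight $\Phi(M)$. Let $n\ge2$, and suppose that $\Phi$ vanishes exactly on singular matrices. The down-up walk has a spectral gap bounded away from zero on all inputs if and only if $\Phi$ is within a constant factor of $\det(M)^pe^{\tr(CM)}$ for some $p>0$ and $C$. For $n\ge4$, pairwise negative correlation alone forces $\Phi\propto\det(M)e^{\tr(CM)}$. This yields a lower bound: every weight other than the determinant that retains negative correlation, or the spectral gap $1/k$, has an infinite worst-case loss for A- and E-optimal design. Finally, for $k\ge n+2$ we classify all Strongly Rayleigh weights, including regularized ones. Up to an exponential factor, they are the linear combinations of minors that satisfy a single stability condition.
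\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times m}$ have full row rank, and let $n\le k\le m$. In experimental design, a set $S$ of $k$ columns is judged by its information matrix $M_S=A_SA_S^\top$. \emph{Dual volume sampling (DVS)} draws $S$ with probability proportional to $\det M_S$. Avron and Boutsidis~\cite{AB} showed that it satisfies
\begin{equation}\label{eq:ab}
\E\|A_S^\dagger\|_F^2\le\frac{m-n+1}{k-n+1}\,\|A^\dagger\|_F^2 .
\end{equation}
Li, Jegelka and Sra~\cite{LJS} proved that DVS is a \emph{Strongly Rayleigh (SR)} measure. Hence the selected columns are negatively correlated, and an exchange chain has a relaxation time bounded independently of the entries of $A$. They also proposed the tempered weights $\det(M_S)^{1/\beta}$ and left the case $\beta<1$ for future work.

The determinant is one design criterion among many, and~\eqref{eq:ab} concerns a different one. It is thus natural to look for better samplers of the form
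\begin{equation}\label{eq:phi}
P_\Phi(S;A)\propto\Phi(A_SA_S^\top),\qquad |S|=k .
\end{equation}
This family contains tempered and regularized DVS, as well as the Gibbs measures of the classical design criteria at all temperatures. We ask which of its members share the properties proved in~\cite{LJS}. We assume no smoothness, homogeneity or invariance of $\Phi$.

\paragraph{Contributions.} The answers involve the functions
\[
W_{p,C}(M)=\det(M)^p\,e^{\tr(CM)},\qquad p>0,\quad C=C^\top .
\]
The exponential factor is an external field: it multiplies the weight of column $a_i$ by $\exp(a_i^\top Ca_i)$.
\begin{itemize}
\item[--] We classify the weights that avoid singular designs, for $k\ge n\ge2$ (Theorem~\ref{thm:proper}). A uniformly positive spectral gap characterizes the $W_{p,C}$ up to bounded factors. Log-concavity characterizes those with $p\le1$ up to a constant. For $n\ge4$, negative correlation characterizes those with $p=1$, and so implies the SR property.
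\item[--] We prove that DVS cannot be improved within~\eqref{eq:phi} while keeping these properties (Theorem~\ref{thm:loss}). Every other negatively correlated or log-concave weight violates~\eqref{eq:ab} by an unbounded factor, already for $m=k+1$.
\item[--] We classify all SR weights for $k\ge n+2$, whether or not they avoid singular designs (Theorem~\ref{thm:sr}). In particular, the SR property forces a continuous weight to be a polynomial times an external field.
\end{itemize}

\subsection{Connections and implications.}

\textbf{Experimental design.} DVS now has fast exact samplers and a fast derandomization~\cite{DW,KO}. Related constructions change the base measure~\cite{NST} or use elementary symmetric polynomials as criteria~\cite{MS}. These works analyze particular rules, and we know of no earlier converse covering all criteria. Our results show that the A- and E-criteria, which DVS is used to control, cannot take the place of the determinant at any temperature (Corollary~\ref{cor:ae}).

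\textbf{Mixing.} The exchange chain analysis of~\cite{AOR}, used in~\cite{LJS}, has since been extended to all measures with a log-concave generating polynomial~\cite{ALOV,ALOVV,BH}. This covers $\det^p$ for $p\le1$. Powers of SR measures were also studied in~\cite{MSJ}. We show that, for weights avoiding singular designs, this larger theory gives nothing beyond these powers and their external fields.

\textbf{Rigidity of weights.} Br\"and\'en~\cite{B07} showed that a vanishing coefficient of a stable polynomial forces product identities among its other coefficients. This was developed through the Tutte group in~\cite{BG}, and for Lorentzian polynomials in~\cite{BHKL}. Lemma~\ref{lem:defect} is an approximate version of that identity which needs only a spectral gap. The resulting functional equation is reminiscent of characterizations of the Wishart density~\cite{GH}. We solve it by the method of Hyers~\cite{Hy}, applied to quadratic functions as in~\cite{Ch}. Our positively correlated example is modeled on the spike matroids of~\cite{SW,HSW}.

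\paragraph{Notation.} The integers $k\ge n$ are fixed. A \emph{criterion} is a continuous function $\Phi\ge0$ on the real positive semidefinite $n\times n$ matrices that is positive on the definite ones. It is \emph{proper} if it vanishes on singular matrices. We write $\Phi\asymp\Psi$ if $c_1\Psi\le\Phi\le c_2\Psi$ for some constants $c_1,c_2>0$. The unit vectors are $\ee_i$, the elementary symmetric polynomials are $e_j$, and $z^S=\prod_{i\in S}z_i$.

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. A probability measure $\mu$ on the $r$-subsets of $[m]$ is \emph{SR} if $\sum_S\mu(S)z^S$ is stable, and \emph{log-concave} if this polynomial is log-concave on $\R^m_{>0}$. It is \emph{negatively correlated} if $\mu(i,j\in S)\le\mu(i\in S)\mu(j\in S)$ for $i\ne j$. The first property implies the other two, and the first two are preserved by external fields~\cite{BBL,BH}. A criterion has one of these properties if $P_\Phi(\cdot;A)$ has it for all $m\ge k$ and all $A$ of full row rank.

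The \emph{down-up walk} for $\mu$ deletes a uniformly random element and then resamples from $\mu$ conditioned on containing the remaining ones. Its Dirichlet form is $\cE_\mu/r$, where
\[
\cE_\mu(h)=\min_c\sum_S\mu(S)\sum_{i\in S}\bigl(h(S)-c(S\setminus i)\bigr)^2
\]
and $c$ ranges over functions on $(r-1)$-sets. Let $\gap(\Phi)$ be the largest $\delta$ such that $\cE_\mu\ge k\delta\Var_\mu$ for every $\mu=P_\Phi(\cdot;A)$. Comparing transition probabilities shows that the Metropolis chain of~\cite{LJS} has gap at least $\gap(\Phi)/(2(m-k))$. So $\gap(\Phi)\ge1/k$ gives exactly the rate $1/(2k(m-k))$ proved there.

We allow zero and repeated columns. All the properties above are closed under limits, so requiring them only for matrices in general position defines the same classes of criteria.

\section{Proper Criteria and the Lower Bound}\label{sec:proper}

\begin{theorem}[Proper criteria]\label{thm:proper}
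Let $k\ge n\ge2$, and let $\Phi$ be a proper criterion.
\begin{enumerate}
\item[(i)] $\gap(\Phi)>0$ if and only if $\Phi\asymp W_{p,C}$ for some $p>0$ and $C$.
\item[(ii)] The following are equivalent: $\gap(\Phi)\ge1/k$; $\Phi$ is log-concave; $\Phi\propto W_{p,C}$ for some $0<p\le1$ and $C$.
\item[(iii)] If $\Phi$ is negatively correlated, then it satisfies the conditions in (ii). For $n\ge4$, the following are equivalent: $\Phi$ is negatively correlated; $\Phi$ is SR; $\Phi\propto W_{1,C}$ for some $C$.
\end{enumerate}
\end{theorem}

The proof reduces the problem to a distribution on four bases. There, each hypothesis says that the effect of stretching one column depends only boundedly, or not at all, on the other columns. This determines $\Phi$. For the converse directions we use the following known results.

\begin{prop}\label{prop:known}
(a) The criterion $\det$ is SR~\cite[Theorem~6]{LJS}. (b) If $\mu$ is a log-concave measure on $k$-sets, then its down-up walk has gap at least $1/k$, and the measure proportional to $\mu^p$ is log-concave for $0<p\le1$~\cite{ALOV}.
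\end{prop}

\subsection{Reduction to four bases}

Let $\Phi$ be proper. For nonzero vectors $a_1,\dots,a_m$ spanning $\R^n$ and $z\in\R^m_{>0}$, define a probability measure on $n$-subsets by $\nu_z(B)\propto\Phi(M_B)z^B$. It is supported on the bases.

\begin{lemma}\label{lem:reduce}
Let $\nu$ be some $\nu_z$, or a limit of such measures. Then $\cE_\nu\ge k\gap(\Phi)\Var_\nu$. If $\Phi$ is negatively correlated, so is $\nu$.
\end{lemma}
\begin{proof}
Both conclusions pass to limits, and rescaling $z$ does not change $\nu_z$. So let $\nu=\nu_z$ with $z$ integral. Form a matrix with $z_i$ copies of each $a_i$ and $L$ zero columns. The $k$-sets with exactly $j$ nonzero columns have total weight $\binom{L}{k-j}w_j$, where $w_j$ does not depend on $L$, $w_j=0$ for $j<n$, and $w_n>0$. As $L\to\infty$, the sample $S$ therefore has exactly $n$ nonzero columns with probability tending to one. On this event they are copies of distinct $a_i$, and their index set $B(S)$ has law $\nu$.

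A given copy of $a_i$ is selected with limiting probability $\nu(i\in B)/z_i$. For $i\ne j$, given copies of $a_i$ and $a_j$ are both selected with limiting probability $\nu(i,j\in B)/(z_iz_j)$. This proves the second claim.

For the first, fix $h$, and let $c$ attain the minimum in $\cE_\nu(h)$. On $k$-sets $S$ and $(k-1)$-sets $R$ whose nonzero columns are linearly independent, put
\[
h'(S)=h(B(S))\ \text{ if }|B(S)|=n,\qquad
c'(R)=\begin{cases}h(B(R))&\text{if }|B(R)|=n,\\ c(B(R))&\text{if }|B(R)|=n-1.\end{cases}
\]
Set all other values to zero. These functions are bounded independently of $L$. Hence $\Var(h')\to\Var_\nu(h)$, and testing with $c'$ gives $\limsup\cE(h')\le\cE_\nu(h)$.
\end{proof}

Let $f$ be a function on positive definite matrices, and write
\[
\Delta_t(a;N)=f(N+taa^\top)-f(N+aa^\top).
\]
We say that $f$ has \emph{defect at most $\eta$} if
\begin{equation}\label{eq:defect}
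\bigl|\Delta_t(a;N+b_+b_+^\top)-\Delta_t(a;N+b_-b_-^\top)\bigr|\le\eta
\end{equation}
whenever $t>0$, $N=\sum_{i=1}^{n-2}v_iv_i^\top$, and both $(v_1,\dots,v_{n-2},a,b_\pm)$ are bases of $\R^n$.

\begin{lemma}\label{lem:defect}
If $\gap(\Phi)>0$, then $\log\Phi$ has finite defect. If $\gap(\Phi)\ge1/k$ or $\Phi$ is negatively correlated, then it has defect zero.
\end{lemma}
\begin{proof}
Put $a_+=\sqrt t\,a$, $a_-=a$, and $K_{xy}=\Phi(N+a_xa_x^\top+b_yb_y^\top)$ for $x,y\in\{\pm1\}$. The left side of~\eqref{eq:defect} is $|\log\theta|$, where $\theta=K_{++}K_{--}/(K_{+-}K_{-+})$. Write $\theta=\bigl(\frac{1+r}{1-r}\bigr)^2$ with $|r|<1$.

Give the vectors $v_i$, $a_x$ and $b_y$ the fields $L^2$, $L\alpha_x$ and $\beta_y$, and let $L\to\infty$. No basis contains both $a_+$ and $a_-$. So the limit $\nu$ is supported on the four bases $(v_1,\dots,v_{n-2},a_x,b_y)$, with $\nu(x,y)\propto\alpha_x\beta_yK_{xy}$. Positive $2\times2$ tables with the same cross ratio differ by row and column scalings, so we may arrange that
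\[
\nu(x,y)=(1+rxy)/4 .
\]
Negative correlation gives $\nu(x,y)\le1/4$ for all $x,y$, hence $r=0$. For the gap, take $h=x+\sigma y$, where $\sigma\in\{\pm1\}$ and $\sigma r=|r|$. Then $\Var_\nu(h)=2(1+|r|)$ and
\[
\cE_\nu(h)=\E\Var(x\mid y)+\E\Var(y\mid x)=2(1-r^2).
\]
Lemma~\ref{lem:reduce} gives $|r|\le1-k\gap(\Phi)$, which proves the remaining claims.
\end{proof}

The next lemma solves~\eqref{eq:defect}. Its error term is uniform over the whole cone.

\begin{lemma}[Functional equation]\label{lem:fe}
Let $n\ge2$, and let $f$ be continuous with defect at most $\eta\ge0$. There are $p\in\R$ and a symmetric $C$ such that, for all $M\succ0$,
\[
\bigl|f(M)-f(I)-p\log\det M-\tr(C(M-I))\bigr|\le K_n\eta ,
\]
where $K_n$ depends only on $n$.
\end{lemma}

The reason is that the pairs $a,b$ and $(a\pm b)/\sqrt2$ have the same information matrix, which turns~\eqref{eq:defect} into an approximate parallelogram law. Appendix~\ref{app:fe} gives the proof.

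\subsection{The exponent}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
If $\gap(\Phi)>0$, Lemmas~\ref{lem:defect} and~\ref{lem:fe} give $\Phi\asymp\det(M)^pe^{\tr(CM)}$ on definite matrices. Since $\Phi$ tends to zero at singular matrices, $p>0$. The converse in (i) is proved in Appendix~\ref{app:gap}.

Now let $\Phi$ be negatively correlated or have $\gap(\Phi)\ge1/k$. The same lemmas give $\Phi\propto W_{p,C}$. With $z_i=\exp(-a_i^\top Ca_i)$, Lemma~\ref{lem:reduce} applies to the measure
\[
\nu(B)\propto|\det A_B|^{2p}.
\]
We test it on two configurations. A configuration in $\R^d$ with $d<n$ is extended by $\ee_{d+1},\dots,\ee_n$. These vectors lie in every basis and do not affect the computations.

\emph{Excluding $p>1$.} Take $\ee_1$, $\ee_2$, $(\ee_1+\ee_2)/\sqrt2$ and $(\ee_1-\ee_2)/\sqrt2$. The bases $\{1,2\}$ and $\{3,4\}$ have weight $1$, and the other four have weight $w=2^{-p}$. All marginals are $1/2$. Negative correlation requires $1/(2+4w)\le1/4$, that is, $p\le1$. For $h(B)=|B\cap\{1,2\}|$ we have
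\[
\Var_\nu(h)=\frac{2}{2+4w},\qquad \cE_\nu(h)=\frac{4}{2+4w}\cdot\frac{2w}{1+2w}.
\]
So $\gap(\Phi)\ge1/k$ requires $4w\ge1+2w$, and again $p\le1$. Together with Proposition~\ref{prop:known}, this proves (ii) and the first claim of (iii).

\emph{Excluding $p<1$ under negative correlation, for $n\ge4$.} Fix real numbers $x_1,\dots,x_L$. Take $u=\ee_4$, $v=\ee_1+\ee_2+\ee_3$, and three groups of vectors
\[
\ee_l+x_s\ee_4\quad(1\le s\le L),\qquad l=1,2,3 .
\]
Let $X,X',X''$ be independent uniform draws from the list $(x_s)$, and put
\[
D_2=\E|X-X'|^{2p},\qquad D_3=\E|X+X'+X''|^{2p}.
\]
The table lists all types of $4$-sets that can be bases.
\begin{center}
\begin{tabular}{llll}
members of $\{u,v\}$ & counts in the groups & $|\det|$ & total weight\\\hline
both & $1,1,0$ & $1$ & $3L^2$\\
$u$ only & $1,1,1$ & $1$ & $L^3$\\
$v$ only & $1,1,1$ & $|x+x'+x''|$ & $L^3D_3$\\
$v$ only & $2,1,0$ & $|x-x'|$ & $3L^3D_2$\\
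neither & $2,1,1$ & $|x-x'|$ & $\frac32L^4D_2$
\end{tabular}
\end{center}
In the last two rows, $x$ and $x'$ belong to the two vectors from the same group. Negative correlation of $u$ and $v$ is equivalent to
\[
3L^2\cdot\tfrac32L^4D_2\le L^3\cdot L^3(D_3+3D_2),\qquad\text{that is,}\qquad \tfrac32D_2\le D_3 .
\]
Let the list consist of all $2^j$ sums $(\pm1\pm\dots\pm1)/\sqrt j$, and let $j\to\infty$. If $p<1$, the central limit theorem and the bounded second moments give $D_3/D_2\to(3/2)^p<3/2$, a contradiction. Hence $p=1$. Proposition~\ref{prop:known}(a) completes (iii).
\end{proof}

\begin{corollary}\label{cor:ae}
Let $k\ge n\ge2$. A proper criterion of the form $g(\tr M^{-1})$ or $g(\lambda_{\min}(M))$ has $\gap(\Phi)=0$ and is not negatively correlated. This includes the weights $\exp(-\|A_S^\dagger\|^2/\beta)$, in the Frobenius or spectral norm, for every $\beta>0$.
\end{corollary}
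\begin{proof}
Along $M=I+t\ee_1\ee_1^\top$ with $t\to\infty$, such a criterion has a finite positive limit. Every $W_{p,C}$ tends to $0$ or $\infty$.
\end{proof}

\subsection{The lower bound}

For $m>k$, define the worst-case loss
\[
\rho_m(\Phi)=\sup_A\ \frac{\E_{S\sim P_\Phi(\cdot;A)}\|A_S^\dagger\|_F^2}{\|A^\dagger\|_F^2}.
\]
As in~\cite{LJS}, $A$ ranges over the $n\times m$ matrices in \emph{general position}, meaning that any $n$ columns are independent. Using the spectral norm changes $\rho_m$ by a factor of at most $n$, so the finiteness statements below also apply to E-optimal design.

\begin{theorem}[Lower bound]\label{thm:loss}
Let $m>k\ge n\ge2$, and let $\Phi$ be any criterion. If $\Phi$ is negatively correlated, is log-concave, or has $\gap(\Phi)\ge1/k$, then
\[
\rho_m(\Phi)=\begin{cases}\dfrac{m-n+1}{k-n+1}&\text{if }\Phi\propto\det,\\[6pt] \infty&\text{otherwise.}\end{cases}
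\]
If we assume only $\gap(\Phi)>0$, then $\rho_m(\Phi)<\infty$ if and only if $\Phi\asymp\det^p$ for some $p\ge1$.
\end{theorem}
\begin{proof}
Suppose that $\rho_m(\Phi)<\infty$. Let $A^0$ be a matrix of full row rank whose columns in $S_0=[k]$ span a hyperplane, and let $A\to A^0$ through matrices in general position. The partition function and $\|A^\dagger\|_F$ have finite positive limits. The contribution of $S_0$ to the expectation therefore gives
\begin{equation}\label{eq:flat}
\Phi(M_{S_0})=O\bigl(\lambda_{\min}(M_{S_0})\bigr).
\end{equation}
So $\Phi$ vanishes on all matrices of rank $n-1$, and by continuity it is proper. Theorem~\ref{thm:proper} gives $\Phi\asymp W_{p,C}$. Under the first set of hypotheses it gives $\Phi\propto W_{p,C}$ with $p\le1$. As $A\to A^0$, the ratio $\det M_{S_0}/\lambda_{\min}(M_{S_0})$ has a positive limit, so~\eqref{eq:flat} forces $p\ge1$.

Suppose that $C\ne0$. Since $n\ge2$, there are linearly independent $w,u$ with $w^\top Cw>u^\top Cu$. Let the last $m-k$ columns of $A^0$ equal $u$. Let its first $k$ columns span a hyperplane that avoids $u$, and choose them so close to $w$ that each satisfies $a^\top Ca>u^\top Cu$. For $A$ near $A^0$ and in general position, $S_0$ is the unique maximizer of $\tr(CM_S)$. Hence $P_\Phi(S_0;tA)\to1$ as $t\to\infty$, and
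\[
\rho_m(\Phi)\ge\|A_{S_0}^\dagger\|_F^2/\|A^\dagger\|_F^2 .
\]
The right side is unbounded as $A\to A^0$. Thus $C=0$.

Conversely, the value for $\det$ is known~\cite{AB,DW}. Indeed, $\det(M_S)\tr(M_S^{-1})$ is the sum of the principal minors of $M_S$ of order $n-1$, so the Cauchy--Binet formula gives the ratio $\binom{m-n+1}{k-n+1}/\binom{m-n}{k-n}$ for every $A$ in general position. Finally, let $\Phi\asymp\det^p$ with $p\ge1$, and let $\mu$ be the DVS measure. For a constant $K$ we have $P_\Phi(S;A)\le K(\mu(S)/\max\mu)^p\le K\binom mk\mu(S)$, so the loss is finite.
\end{proof}

\paragraph{Remark.} The form~\eqref{eq:phi} is essential. Multiplying $\det M_S$ by $\prod_{i\in S}w(a_i)$, for any function $1\le w\le2$, preserves both the SR property and a finite loss.

\section{All Strongly Rayleigh Criteria}\label{sec:sr}

Criteria that are not proper arise in regularized design, as with $\det(M+\lambda I)$. They include further SR examples, all of which we now describe.

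\begin{theorem}[SR criteria]\label{thm:sr}
Let $n\ge1$ and $k\ge n+2$. A criterion $\Phi$ is SR if and only if
\[
\Phi(M)=e^{\tr(CM)}\sum_{j=0}^nF_j(M),
\]
where $C$ is symmetric, each $F_j$ is a real linear combination of the $j\times j$ minors (not necessarily principal), and
\begin{equation}\label{eq:H}
H(X,y):=\sum_{j=0}^nF_j(X)\frac{y^{k-j}}{(k-j)!}\ne0
\end{equation}
for all complex symmetric $X$ with $\im X\succ0$ and all $y$ with $\im y>0$.
\end{theorem}

Some condition on $k$ is needed. A log-concave quadratic form with nonnegative coefficients is stable~\cite{BH}, so $\det^{1/2}$ is SR when $k=2$ and $n\in\{1,2\}$.

\begin{prop}[\cite{COSW,BB}]\label{prop:closure}
The class of polynomials that are stable or identically zero is closed under differentiation, substituting a real number for a variable, positive rescaling of variables, identifying variables, taking the multiaffine part, and coefficientwise limits in bounded degree.
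\end{prop}

\subsection{Restriction to rank-one lines}

Let $\Phi$ be SR, let $r\in\{2,3\}$, and let $N\succeq0$ have rank at most $k-r$. For any vectors $a_1,\dots,a_m$, the form
\begin{equation}\label{eq:form}
\sum_{i_1,\dots,i_r\in[m]}\Phi\bigl(N+a_{i_1}a_{i_1}^\top+\dots+a_{i_r}a_{i_r}^\top\bigr)\,z_{i_1}\cdots z_{i_r}
\end{equation}
is stable or zero. To see this, take $k-r$ columns with information matrix $N$ and $L$ copies of each $a_i$. If further columns are needed for full rank, add them and set their variables to zero. Differentiate once in each of the first $k-r$ variables, and give every copy of $a_i$ the variable $z_i/L$. As $L\to\infty$, the result converges to~\eqref{eq:form} divided by $r!$.

Consequently~\eqref{eq:form} is real-rooted or zero on each real line parallel to a coordinate axis. For $r=2$, let $K$ be its coefficient matrix. The discriminant gives
\begin{equation}\label{eq:rcs}
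K_{ii}\,x^\top Kx\le(Kx)_i^2\qquad(x\in\R^m).
\end{equation}
So the matrix $(K_{ij}K_{il}-K_{ii}K_{jl})_{j,l}$ is positive semidefinite. Its $j$th diagonal entry is at most $K_{ij}^2$, so its $(j,l)$ entry is at least $-K_{ij}K_{il}$. That is,
\begin{equation}\label{eq:two}
K_{ii}K_{jl}\le2K_{ij}K_{il}.
\end{equation}

\begin{lemma}[Rank-one lines]\label{lem:line}
Let $\varphi\ge0$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. Suppose that for all $t_1,\dots,t_m\ge0$ the forms
\[
\sum_{i,j}\varphi(t_i+t_j)z_iz_j\qquad\text{and}\qquad\sum_{i,j,l}\varphi(t_i+t_j+t_l)z_iz_jz_l
\]
are stable or zero. Then $\varphi(t)=(\alpha+\beta t)e^{\gamma t}$ for some $\alpha,\beta\ge0$ and $\gamma\in\R$.
\end{lemma}

The quadratic forms make $\varphi$ an exponential times a Bernstein function, and the cubic forms force the L\'evy measure of that function to vanish. The proof is in Appendix~\ref{app:line}.

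\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
In the first three steps, assume that $\Phi$ is SR.

\emph{Step 1: growth rates.} Let $M\succ0$ and $u\ne0$. The matrix $N=M-uu^\top/(u^\top M^{-1}u)$ is positive semidefinite of rank $n-1\le k-3$, and $N+tuu^\top\succ0$ for $t>0$. Use~\eqref{eq:form} with $a_i=\sqrt{t_i}\,u$ and apply Lemma~\ref{lem:line}. It follows that, for $t\ge0$, $\Phi(M+tuu^\top)$ is a positive affine function of $t$ times $e^{\gamma(M,u)t}$.

Next use~\eqref{eq:form} with $r=2$, $N=M$, and the vectors $0$, $v$, $\sqrt t\,u$. Inequality~\eqref{eq:two}, centered first at $0$ and then at $v$, gives
\begin{align*}
\Phi(M)\,\Phi(M+vv^\top+tuu^\top)&\le2\,\Phi(M+vv^\top)\,\Phi(M+tuu^\top),\\
\Phi(M+2vv^\top)\,\Phi(M+tuu^\top)&\le2\,\Phi(M+vv^\top)\,\Phi(M+vv^\top+tuu^\top).
\end{align*}
Hence $\gamma(M+vv^\top,u)=\gamma(M,u)$. Iterating, $\gamma(M,u)=\gamma(M+M',u)=\gamma(M',u)$ for all $M,M'\succ0$. Call this number $\gamma(u)$.

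\emph{Step 2: a polynomial.} For $M\succ0$ and nonzero $u_1,\dots,u_d$, the function
\begin{equation}\label{eq:multi}
(t_1,\dots,t_d)\longmapsto\Phi\Bigl(M+\sum_it_iu_iu_i^\top\Bigr)\exp\Bigl(-\sum_it_i\gamma(u_i)\Bigr)
\end{equation}
is affine in each variable on $[0,\infty)^d$. So it is a polynomial, positive on that orthant. Setting $M=I$ and all $t_i=t$ gives
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}t^{-1}\log\Phi(I+tY)=\sum_i\gamma(u_i)\qquad\text{for }Y=\sum_iu_iu_i^\top .
\end{equation}
The left side is therefore additive and positively homogeneous in $Y\succeq0$, and equals $\tr(CY)$ for a symmetric $C$.

Put $F(M)=\Phi(M)e^{-\tr(CM)}$. Choose the $u_iu_i^\top$ to form a basis of the symmetric matrices. By~\eqref{eq:multi}, $F$ is a polynomial on each cone $\{M+\sum_it_iu_iu_i^\top:t_i>0\}$ with $M\succ0$. These open sets cover the connected set of definite matrices, so $F$ is a single polynomial there, and by continuity on its closure. Its second derivative in each direction $uu^\top$ vanishes identically.

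\emph{Step 3: minors.} Polynomials that are affine in all directions $uu^\top$ are linear combinations of minors. This is familiar from the theory of null Lagrangians~\cite{BCO}, and we recall a short argument. Such polynomials form a space invariant under $M\mapsto g^\top Mg$, so its complexification is a direct sum of irreducible $\mathrm{GL}_n$-modules. The highest weight vectors among polynomials on symmetric matrices are the multiples of $\delta_1^{r_1}\cdots\delta_n^{r_n}$, where $\delta_j$ is the leading principal minor of order $j$~\cite[\S5.7]{GW}. This product has degree $\sum_jr_j$ in $M_{11}$, so only $1,\delta_1,\dots,\delta_n$ can occur. By Cauchy--Binet, the module generated by $\delta_j$ lies in the span of the $j\times j$ minors. Thus $F=\sum_jF_j$ as claimed.

\emph{Step 4: stability.} It remains to show that a criterion of this form is SR exactly when~\eqref{eq:H} holds. We may remove the external field and take $C=0$. The polynomial $F_j(\sum_iz_ia_ia_i^\top)$ is multiaffine and homogeneous of degree $j$, so it equals $\sum_{|T|=j}F_j(M_T)z^T$. Therefore
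\begin{equation}\label{eq:gen}
\sum_{|S|=k}F(M_S)z^S=\sum_{|T|\le n}F_{|T|}(M_T)\,z^T\,e_{k-|T|}(z_i:i\notin T).
\end{equation}
This is the multiaffine part of
\[
H_A(z)=H\Bigl(\sum_iz_ia_ia_i^\top,\ \sum_iz_i\Bigr).
\]
If~\eqref{eq:H} holds and $A$ has full row rank, then $H_A$ is stable. By Proposition~\ref{prop:closure}, so is the nonzero polynomial~\eqref{eq:gen}.

Conversely, let $F$ be SR and let $A$ have full row rank. Replace each $a_i$ by $L$ copies with variable $z_i/L$. The factor $e_{k-|T|}$ in~\eqref{eq:gen} tends to $(\sum_iz_i)^{k-|T|}/(k-|T|)!$, uniformly in $T$. So~\eqref{eq:gen} tends to $H_A$, which is thus stable or zero.

Given $X$ and $y$ as in~\eqref{eq:H}, diagonalize the real and imaginary parts of $X$ simultaneously by congruence. This gives $X=\sum_{i=1}^nz_ia_ia_i^\top$ for a real basis $(a_i)$, with $\im z_i>0$. Lengthen the $a_i$ and shrink the $z_i$ until $z_0=y-\sum_{i=1}^nz_i$ has positive imaginary part. Let $A$ have columns $a_0=0,a_1,\dots,a_n$. The variable $z_0$ enters only the second argument of $H$, and some $F_j(AA^\top)$ is nonzero, so $H_A\not\equiv0$. Hence $H(X,y)=H_A(z_0,\dots,z_n)\ne0$.
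\end{proof}

\subsection{Implications: spectral criteria}

When $\Phi$ depends only on eigenvalues, condition~\eqref{eq:H} reduces to a test on one univariate polynomial. Write $e_j(M)$ for $e_j$ of the eigenvalues of $M$.

\begin{corollary}
Let $k\ge n+2$. An orthogonally invariant criterion is SR if and only if it equals $e^{\gamma\tr M}\sum_{j=0}^nc_je_j(M)$, where $\gamma\in\R$, all $c_j\ge0$, and
\[
q(x)=\sum_{j=0}^n\binom nj\frac{c_j}{(k-j)!}\,x^j
\]
has only real zeros.
\end{corollary}
\begin{proof}
For an invariant SR criterion, \eqref{eq:rate} gives $C=\gamma I$. On diagonal matrices $F$ is symmetric and multiaffine, so $F=\sum_jc_je_j$. Evaluating at large multiples of a projection of rank $j$ gives $c_j\ge0$.

For $F$ of this form, $H(xI,y)=y^kq(x/y)$. If $\im X\succ0$, the eigenvalues of $X$ lie in the upper half-plane. The Grace--Walsh--Szeg\H{o} theorem then gives $H(X,y)=H(xI,y)$ for some $x$ in that half-plane. The ratios $x/y$ fill $\mathbb C\setminus(-\infty,0]$, and $q$ has no positive zero. So~\eqref{eq:H} holds exactly when $q$ is real-rooted.
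\end{proof}

\section{Conclusion}

Among samplers that weight a design by a fixed function of its information matrix, DVS is the only one that combines a finite loss with negative correlation or with the spectral gap $1/k$. Allowing any positive uniform gap adds only its cooled versions $\det^p$, $p>1$, and bounded perturbations.

Two boundary cases remain open. We have not determined all exponents $p<1$ that give negative correlation when $n\in\{2,3\}$, and Theorem~\ref{thm:sr} does not cover $k\in\{n,n+1\}$. Neither affects the lower bound. Our mixing results concern down-up gaps that are uniform in $m$ and $A$ for fixed $n$ and $k$. They do not classify the criteria with polynomial mixing time.

\appendix

\section{Functional Equation}\label{app:fe}

\begin{proof}[Proof of Lemma~\ref{lem:fe}]
All constants in $O(\eta)$ depend only on $n$. For $a\ne0$ and $t>0$, put
\[
G_t(a)=\Delta_t\bigl(a;\,I-aa^\top/\|a\|^2\bigr).
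\]
This is continuous in $(t,a)$. Any two completions of $a$ to a basis are connected by at most $n-1$ replacements of a single vector, each of which gives another completion. So~\eqref{eq:defect} yields $\Delta_t(a;N)=G_t(a)+O(\eta)$ whenever $N$ is the information matrix of a completion. Rescaling the vectors of a basis $a_1,\dots,a_n$ one at a time, we get
\begin{equation}\label{eq:tele}
f\Bigl(\sum_it_ia_ia_i^\top\Bigr)-f\Bigl(\sum_ia_ia_i^\top\Bigr)=\sum_iG_{t_i}(a_i)+O(\eta).
\end{equation}

\emph{Dependence on $a$.} Fix $t$. Put $c_t=2G_t(\ee_1/\sqrt2)-G_t(\ee_1)$, and define $U(a)=G_t(a)-c_t$ for $a\ne0$ and $U(0)=0$. When all $t_i=t$, the left side of~\eqref{eq:tele} depends only on $\sum_ia_ia_i^\top$. Hence, for linearly independent $a$ and $b$,
\begin{equation}\label{eq:par}
U(a)+U(b)=U\Bigl(\frac{a+b}{\sqrt2}\Bigr)+U\Bigl(\frac{a-b}{\sqrt2}\Bigr)+O(\eta).
\end{equation}
Independent pairs are dense because $n\ge2$. By continuity, \eqref{eq:par} holds whenever its four arguments are nonzero. Taking $a=\ee_1$ and $b\to0$, the choice of $c_t$ gives $\limsup_{b\to0}|U(b)|=O(\eta)$. A second approximation by independent pairs now extends~\eqref{eq:par} to all $a,b\in\R^n$.

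The case $b=0$ reads $U(a)=2U(a/\sqrt2)+O(\eta)$. So consecutive terms of the sequence $2^{-j}U(2^{j/2}a)$ differ by $O(2^{-j}\eta)$. The sequence converges uniformly to a function $Q$ with $Q-U=O(\eta)$. This function satisfies~\eqref{eq:par} without error, and $Q(\sqrt2a)=2Q(a)$. It is continuous away from $0$, and the scaling identity makes it continuous at $0$. Since
\[
Q(a+b)+Q(a-b)=2Q(a)+2Q(b),
\]
polarization shows that $Q$ is a quadratic form. Thus there are symmetric matrices $Q_t$ with
\begin{equation}\label{eq:G}
G_t(a)=a^\top Q_ta+c_t+O(\eta)\qquad(a\ne0,\ t>0).
\end{equation}

\emph{Dependence on $t$.} By definition, $G_{st}(a)=G_t(\sqrt s\,a)+G_s(a)$. Substituting~\eqref{eq:G} gives
\[
a^\top(Q_{st}-sQ_t-Q_s)a+c_{st}-c_s-c_t=O(\eta)\qquad\text{for all }a\ne0 .
\]
A bounded quadratic form is zero. Hence $Q_{st}=sQ_t+Q_s$ and $c_{st}=c_s+c_t+O(\eta)$. Interchanging $s$ and $t$ in the first identity gives $(s-1)Q_t=(t-1)Q_s$, so $Q_t=(t-1)C$ with $C=Q_2$.

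By the second identity, $2^{-j}c_{t^{2^j}}$ converges uniformly in $t$ to a function within $O(\eta)$ of $c_t$. The limit is continuous and turns products into sums, so it is $p\log t$ for some $p\in\R$. We conclude that
\[
G_t(a)=(t-1)\,a^\top Ca+p\log t+O(\eta).
\]
Finally, apply~\eqref{eq:tele} to an orthonormal eigenbasis of $M$, with the eigenvalues as the $t_i$.
\end{proof}

\section{Spectral Gap at Every Temperature}\label{app:gap}

We show that $\Phi\asymp W_{p,C}$ implies $\gap(\Phi)>0$. We use two known results about a measure $\mu$ on $k$-sets.
\begin{itemize}
\item[--] \emph{Approximate exchange}~\cite[Lemma~23]{ALOVV}. If $\mu$ is log-concave, then for all $S,T$ in its support and $i\in S\setminus T$ there is $j\in T\setminus S$ with
\begin{equation}\label{eq:exch}
\mu(S)\mu(T)\le\kappa\,\mu(S-i+j)\,\mu(T+i-j),
\end{equation}
where $\kappa\ge1$ depends only on $k$.
\item[--] \emph{Local to global}~\cite[Theorem~1.5]{AL}. For a set $R$ with $|R|\le k-2$ and $\mu(R\subseteq S)>0$, let $\mu_R$ be the law of $S\setminus R$ given $R\subseteq S$. Its \emph{local walk} is the reversible chain on elements whose stationary step $(I,J)$ is a uniformly random ordered pair of distinct elements of a sample from $\mu_R$. If every local walk has $1-\lambda_2\ge\epsilon$, then the down-up walk has gap at least $\epsilon^{k-1}/k$.
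\end{itemize}
DVS satisfies~\eqref{eq:exch}. External fields cancel in this inequality, while powers and bounded factors change only the constant. So $\mu=P_\Phi(\cdot;A)$ satisfies it with a constant $\kappa$ that depends only on $k$ and $\Phi$. Every $\mu_R$ satisfies it with the same constant.

Fix $R$ and put $r=k-|R|\ge2$. For a function $h$ on elements, let $\omega(S)=\max_Sh-\min_Sh$ and $\Omega=\E_{\mu_R}\omega(S)^2$. The local Dirichlet form satisfies
\[
\tfrac12\E\bigl(h(I)-h(J)\bigr)^2\ge\Omega/r^2 .
\]
Let $S,T$ be independent samples from $\mu_R$. If they intersect, then $\omega(S\cup T)\le\omega(S)+\omega(T)$. Otherwise choose an exchange $(S',T')=(S-i+j,\,T+i-j)$ as in~\eqref{eq:exch}. The set $T'$ meets both $S$ and $T$, so $\omega(S\cup T)\le\omega(S)+\omega(T)+\omega(T')$. Each pair $(S',T')$ arises from at most $r^2$ pairs $(S,T)$. Therefore
\[
\Var h(I)\le\tfrac12\E\,\omega(S\cup T)^2\le\tfrac32(2+\kappa r^2)\,\Omega\le3\kappa r^2\Omega .
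\]
Every local walk thus has $1-\lambda_2\ge(3\kappa k^4)^{-1}$, and $\gap(\Phi)\ge k^{-1}(3\kappa k^4)^{1-k}>0$. \qed

\section{Rank-One Lines}\label{app:line}

We use the following representation of Bernstein functions~\cite[Chapters~3 and~4]{SSV}. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, and suppose that $\sum_{i,j}x_ix_j\psi(t_i+t_j)\le0$ whenever $t_i\ge0$ and $\sum_ix_i=0$. Then
\begin{equation}\label{eq:levy}
\psi(t)=\alpha+\beta t+\int_{(0,\infty)}(1-e^{-st})\,\pi(ds),
\end{equation}
where $\alpha,\beta\ge0$ and $\pi$ is a positive measure with $\int\min(1,s)\,\pi(ds)<\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Inequalities~\eqref{eq:rcs} and~\eqref{eq:two} hold for $K_{ij}=\varphi(t_i+t_j)$.

\emph{The exponential factor.} By~\eqref{eq:rcs}, $\varphi(2s)\varphi(2t)\le\varphi(s+t)^2$. So $\ell=\log\varphi$ is concave on $(0,\infty)$. Let $\ell'$ be its right derivative. Inequality~\eqref{eq:two} for the points $T$, $0$, $3T$ gives $\varphi(2T)\varphi(3T)\le2\varphi(T)\varphi(4T)$. Hence
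\[
T\ell'(3T)\ge\ell(4T)-\ell(3T)\ge\ell(2T)-\ell(T)-\log2\ge T\ell'(2T)-\log2 .
\]
Divide by $T$ and sum over $T=(3/2)^j$, $j\ge0$. This shows that the nonincreasing function $\ell'$ has a finite limit $\gamma$ at infinity. Put $\psi(t)=\varphi(t)e^{-\gamma t}$. By rescaling variables, $\psi$ satisfies the hypotheses of the lemma. Moreover, $\psi(T+t)/\psi(T)\to1$ as $T\to\infty$, for each $t$.

\emph{The quadratic forms.} Let $\sum_ix_i=0$, and put $x_i(T)=x_i\psi(T)/\psi(T+t_i)$. Then $\sum_ix_i(T)\psi(T+t_i)=0$. Add $T$ to the list of points, with coefficient zero, and apply~\eqref{eq:rcs} at this new index. We obtain
\[
\sum_{i,j}x_i(T)x_j(T)\psi(t_i+t_j)\le0 .
\]
As $T\to\infty$ we have $x_i(T)\to x_i$. Thus $\psi$ has the form~\eqref{eq:levy}.

\emph{The cubic forms.} Let $\sigma$ be the image of the measure $e^{-3s}\pi(ds)$ under $w=e^{-s}$. It is a measure on $(0,1)$ with $\int(1-w)\,d\sigma<\infty$. Define a linear functional on polynomials in $w$ by $\Lambda(w^i)=\psi(3+i)$. Checking on monomials with~\eqref{eq:levy} gives
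\[
\Lambda(g)=\psi(3)g(1)+\beta g'(1)+\int\bigl(g(1)-g(w)\bigr)\,d\sigma(w).
\]
Let $q(w)=\sum_{i\ge0}x_iw^i$ be a real polynomial divisible by $(1-w)^2$. Evaluate the cubic form of $\psi$ for the points $t_i=1+i$ at $(x_0+y,x_1,x_2,\dots)$. The result is
\begin{equation}\label{eq:cubic}
\Lambda\bigl((q+y)^3\bigr)=\psi(3)y^3-\int\bigl(3y^2q+3yq^2+q^3\bigr)\,d\sigma .
\end{equation}
By stability, this polynomial in $y$ is real-rooted.

Fix $w_0\in(0,1)$ and put $\tau=\sigma((0,w_0])<\infty$. Choose polynomials $g_j$, uniformly bounded on $[0,1]$, that converge pointwise on $(0,1)$ to $(1-w)^{-2}\mathbf 1_{\{w\le w_0\}}$. Take $q=(1-w)^2g_j$ in~\eqref{eq:cubic}. By dominated convergence, the polynomials tend to
\[
\bigl(\psi(3)+\tau\bigr)y^3-\tau(y+1)^3 ,
\]
which is therefore real-rooted. If $\tau>0$, its three roots are the solutions of $(1+1/y)^3=1+\psi(3)/\tau$, and two of them are not real. Hence $\tau=0$ for every $w_0$. So $\pi=0$ and $\psi(t)=\alpha+\beta t$.
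\end{proof}

\end{document}
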